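# Nonlinear approximation by feed-forward neural networks on the disk and on domains with corners

Claude

*Autonomous unpublished manuscript*

We study best $L_2$ approximation by networks with one hidden layer of $N$ nodes $(\mathbf x\cdot\mathbf e-b)_+^k$, with no restriction on the weights. On the unit disk we characterize, for each $0<\alpha<k+1$, the functions that can be approximated with error $O(N^{-\alpha})$. They are the sums of series in a fixed frame of ridge polynomials with coefficients in weak $\ell_\tau$, $1/\tau=\alpha+1/2$. The description holds up to the boundary, has no logarithmic loss, and does not involve $k$. On convex polygons, and on cubes and simplices of dimension at least two, we show that no description independent of $k$ is possible. For each $0<\gamma<1$ there is a square integrable function, analytic in the interior, whose error is $N^{-\gamma(k+1)}$ up to powers of $\log N$ for every $k$. Logistic networks approximate the same function with error $O(\exp(-cN^{1/5}))$.

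**Keywords:** approximation spaces, neural networks, ridge functions, Bernstein inequality.

**Subject classification:** AMS(MOS) 41A25, 41A27, 41A46, 41A63.

## 1. Introduction

DeVore, Oskolkov and Petrushev [7] proved that networks with one hidden layer approximate Sobolev classes in $L_2$ of the unit disk $\mathcal D$ as well as polynomials and splines do, for a range of smoothness that depends on the activation function. Their hidden layer is prescribed. When it may depend on the target, two questions arise. Which functions can be approximated at a given rate, and how does the answer depend on the activation function? We study these questions for the truncated powers, which include the unit-impulse function of [7] and the ReLU. It turns out that the second question has opposite answers on a disk and on a square.

For an integer $k\ge0$ let $\sigma_k(t):=t^k\chi_{(0,\infty)}(t)$. We denote by $\Sigma_N^k$ the set of functions

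$$g(\mathbf x)=\sum_{i=1}^N c_i\,\sigma_k(\mathbf x\cdot\mathbf e_i-b_i),\qquad |\mathbf e_i|=1,\quad b_i,c_i\in\mathbf R. \tag{1}$$

For a bounded domain $\Omega\subset\mathbf R^d$, let $E_N^k(f)$ be the distance in $L_2(\Omega)$ from $f$ to $\Sigma_N^k$, with $\Sigma_0^k:=\{0\}$. The approximation space $\mathcal A_q^\alpha(k,\Omega)$, $\alpha>0$, $0<q\le\infty$, is defined by the quasi-norm

$$\|f\|_{\mathcal A_q^\alpha}:=\big\|\big(2^{i\alpha}E^k_{2^i-1}(f)\big)_{i\ge0}\big\|_{\ell_q}.$$

For $q=\infty$ it consists of the functions with $E_N^k(f)=O(N^{-\alpha})$.

For $d=1$ this is free knot spline approximation, which Petrushev [16] described by Besov spaces. For $d\ge2$ there are many sufficient conditions and worst-case bounds [1,7,15,17,18,19]. DeVore, Nowak, Parhi and Siegel [6] pose the problem of characterizing $\mathcal A^\alpha_\infty(1,\Omega)$ and note that no solution was known for any $\alpha>0$. They also show that the domain affects the natural model classes with constrained coefficients; see also [20]. The inverse theorems of [12,13] require separated hidden parameters or bounds on the coefficients, and concern the sphere or the interior of a domain. Ridge functions and networks were compared with ridgelet expansions by Candès [5] and Donoho [8]. Our results impose no condition on the parameters in (1), and they measure the error on the whole domain.

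In section 2 we construct a frame $(\psi_\lambda)$ of ridge polynomials on $\mathcal D$. Theorem 8 states that for $0<\alpha<k+1$, $0<q\le\infty$ and $1/\tau=\alpha+1/2$,

$$f\in\mathcal A_q^\alpha(k,\mathcal D)\iff f=\sum_\lambda c_\lambda\psi_\lambda\ \text{ for some }(c_\lambda)\text{ in the Lorentz space }\ell_{\tau,q}. \tag{2}$$

Thus, for $\alpha<1$, unit-impulse networks and ReLU networks approximate exactly the same functions on the disk at the rate $N^{-\alpha}$. For $\alpha<1/2$ one can take $c_\lambda=\langle f,\psi_\lambda\rangle$. If also $q=\tau$, then (2) becomes a Besov condition on the Radon transform of $f$ (corollary 9).

Now let $\Omega$ be a convex polygon, or a cube or simplex in $\mathbf R^d$, $d\ge2$. Theorem 14 gives, for each $0<\gamma<1$, one function $f\in L_2(\Omega)$ such that

$$E_N^k(f)=N^{-\gamma(k+1)+o(1)}\qquad\text{for every }k\ge0. \tag{3}$$

So on these domains each increase of $k$ enlarges the approximation space, however small $\alpha$ is.

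Both results concern cancellation between nodes with large coefficients. On the disk, the parameters of a network define a distribution on a torus, and the network depends only on the Fourier coefficients of this distribution in a cone. In section 4 we bound the other coefficients, using only that the support is finite. In section 5 we remove their effect with an analytic cut-off, a device from the interpolation theory of Hardy spaces [4,11]. At a corner this cancellation cannot be removed, and the degree $k$ determines how many nodes it takes to use it.

Our results are limited to $L_2$. We do not characterize the spaces on polygons, or the rates $\alpha\ge k+1$ on the disk.

## 2. A frame of ridge polynomials

In sections 2–6 we use $\langle f,g\rangle:=\pi^{-1}\int_{\mathcal D}f\bar g$, its norm $\|f\|$, and $\mathbf e_\theta:=(\cos\theta,\sin\theta)$. Tori carry the normalized measure, and $|y|$ is the maximum distance from $y\in\mathbf T^2$ to $0$. Constants $C$ depend only on $k$ and the exponents involved. We allow complex scalars in the proofs; real coefficients are obtained by taking real parts.

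Let $U_m(\cos\phi):=\sin m\phi/\sin\phi$, $m\ge1$. For a function $\rho$ on $[-1,1]$, define $\hat\rho(m)$ by $\sin\phi\,\rho(\cos\phi)=\sum_m\hat\rho(m)\sin m\phi$. Put

$$A_m(f,\theta):=\langle f,U_m(\bullet\cdot\mathbf e_\theta)\rangle,\qquad I_m:=\{l\in\mathbf Z:|l|<m,\ l+m\text{ odd}\}.$$

We take three facts from [7, sections 2–3], which builds on Logan and Shepp [14]. The spectrum of $A_m(f,\cdot)$ lies in $I_m$, and

$$\|f\|^2=\sum_{m\ge1}m\|A_m(f,\cdot)\|^2_{L_2(\mathbf T)},\qquad A_m(\rho(\bullet\cdot\mathbf e_\omega),\theta)=\frac{\hat\rho(m)}{m}\sum_{l\in I_m}e^{il(\theta-\omega)}. \tag{4}$$

Consequently

$$Jf(\theta,\phi):=\sum_{m\ge1}\sqrt{2m}\,A_m(f,\theta)\sin m\phi$$

is an isometry from $L_2(\mathcal D)$ onto the closed span in $L_2(\mathbf T^2)$ of the functions $e^{il\theta}\sin m\phi$, $l\in I_m$. Let $P$ be the Fourier projection onto the cone

$$\mathcal V:=\{(l,m):|l|<|m|\},$$

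and let

$$SF(\theta,\phi):=\tfrac14\big[F(\theta,\phi)-F(\theta,-\phi)-F(\theta+\pi,\phi+\pi)+F(\theta+\pi,\pi-\phi)\big].$$

Then $JJ^*=SP=PS$ and $J^*=J^*P$.

Fix smooth even functions $\eta,\eta_0$ with values in $[0,1]$, as follows. The function $\eta$ is supported in $1/2\le|x|\le2$, and $\sum_{j\ge0}\eta(2^{-j}x)^2=1$ for $|x|\ge1$. The function $\eta_0$ equals $1$ on $[-2,2]$ and is supported in $[-4,4]$. For $j\ge0$ put

$$K_j(\theta,\phi):=\sum_{l,m}\eta_0(2^{-j}l)\,\eta(2^{-j}m)\,e^{i(l\theta+m\phi)},\qquad n_j:=2^{j+4},\qquad h_j:=2\pi/n_j,$$

and let $\mathcal G_j\subset\mathbf T^2$ be the square grid of spacing $h_j$.

We shall often use the following standard consequence of Poisson summation. If the Fourier coefficients of $K$ are $b(2^{-j}l,2^{-j}m)$, with $b$ in a bounded subset of $C_c^\infty(\mathbf R^2)$, then for all $\mu$ and $B$,

$$|\partial^\mu K(y)|\le C_{\mu,B}\,2^{j(2+|\mu|)}(1+2^j|y|)^{-B}. \tag{5}$$

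For $\lambda=(j,z)$, $z=(\omega,\xi)\in\mathcal G_j$, we define $\psi_\lambda:=n_j^{-1}J^*K_j(\cdot-z)$. These functions are analogues of the ridgelets of [5] and are related to the needlets of [10].

**Lemma 1**
The functions $\psi_\lambda$ form a Parseval frame for $L_2(\mathcal D)$, and

$$\psi_{j,z}(\mathbf x)=\rho_{j,\xi}(\mathbf x\cdot\mathbf e_\omega),\qquad \rho_{j,\xi}:=\frac1{n_j}\sum_{m\ge1}\eta(2^{-j}m)\sqrt{2m}\,\sin(m\xi)\,U_m. \tag{6}$$

If $T$ is a trigonometric polynomial of degree $\le 8\cdot2^j$ in each variable, then

$$J^*(K_j*T)=\sum_{z\in\mathcal G_j}n_j^{-1}T(z)\,\psi_{j,z}. \tag{7}$$

*Proof*
We have $\langle f,\psi_{j,z}\rangle=n_j^{-1}(K_j*Jf)(z)$. On $\mathcal V$ the coefficients of $K_j$ equal $\eta(2^{-j}m)$, which gives (6). The grid $\mathcal G_j$ is an exact quadrature for degree $<n_j$ in each variable. This gives (7), and also $\sum_\lambda|\langle f,\psi_\lambda\rangle|^2=\sum_j\|K_j*Jf\|_{L_2}^2=\|f\|^2$. □

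We write $\Psi c:=\sum_\lambda c_\lambda\psi_\lambda$, so that $\|\Psi c\|\le\|c\|_{\ell_2}$.

## 3. Approximation of ridge polynomials by networks

By taking divided differences of $\sigma_k(t-b)$ in $b$, we see the following on any bounded domain. A ridge function whose profile has $M$ polynomial pieces of degree $\le k$, joined in any way, lies in the $L_2$ closure of $\Sigma^k_{(k+1)M}$. We use this without further mention.

**Lemma 2**
Let $0<\beta<k+1$ and $t\ge1$. If $c$ has at most $K$ nonzero entries, then $E_N^k(\Psi c)\le Ct^{-\beta}\|c\|_{\ell_2}$ for some $N\le CKt$.

*Proof*
Fix $\varepsilon>0$ with $(1+\varepsilon)\beta<k+1$, and an integer $M\ge1$. We first approximate one profile $\rho_{j,\xi}$, $|\xi|\le\pi$. Write $n=n_j$ and $w(\phi):=1+n\big|\phi-|\xi|\big|$ for $0\le\phi\le\pi$. The polynomial $G$ defined by

$$G(\cos\phi)=n^{-1}\sum_{m\ge1}\eta(2^{-j}m)\sqrt{2/m}\,\sin m\xi\cos m\phi$$

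is a primitive of $\rho_{j,\xi}$. Summation by parts gives $|G(\cos\phi')|\le C_Bn^{-1/2}w(\phi)^{-B}$ for complex $\phi'$ with $|\phi'-\phi|\le1/n$. For $0\le\operatorname{Re}\phi'\le\pi$, the product formula for a difference of cosines gives

$$|\cos\phi'-\cos\phi|\ge C^{-1}|\phi'-\phi|\,\big(|\phi'-\phi|+\sin\phi\big).$$

Thus the bound on $G$ holds in a disk about $\cos\phi$ of radius $C^{-1}n^{-1}(\sin\phi+n^{-1})$. By Cauchy's inequality,

$$|G^{(k+2)}(\cos\phi)|\le C_B\,n^{-1/2}w(\phi)^{-B}\Big(\frac{n}{\sin\phi+1/n}\Big)^{k+2}. \tag{8}$$

Divide $[0,\pi]$ into cells of length $\delta:=\pi/(nM)$. The image $I$ of a cell under the cosine has length $|I|\asymp\delta(\sin\phi+\delta)$, for any $\phi$ in the cell. On each $I$, interpolate $G$ by a polynomial of degree $\le k+1$ at $k+2$ equally spaced points, endpoints included. At the points $\cos\phi$ with $w(\phi)>M^\varepsilon$, however, use the value $0$. The result $\widetilde G$ is continuous and has at most $CM^{1+\varepsilon}$ pieces.

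Take $B=2+(k+2)/\varepsilon$. The discarded values are then at most $Cn^{-1/2}M^{-k-2}w^{-2}$. Together with (8), this gives

$$|(G-\widetilde G)^{(a)}|\le Cn^{-1/2}M^{-k-2}|I|^{-a}w^{-2}\quad\text{on }I,\qquad a=0,1,2.$$

We have $\sin\phi\le C|I|/\delta$ and $\delta^2\le C|I|$. Hence the continuous even function $R_{j,\xi}(\phi):=(G-\widetilde G)(\cos\phi)$ satisfies, inside each cell,

$$|R_{j,\xi}^{(a)}|\le Cn^{-1/2}M^{-k-2}\delta^{-a}w^{-2},\qquad a=0,1,2. \tag{9}$$

We replace each profile $\rho_{j,\xi}$ in $\Psi c$ by $\widetilde G'$. The error made at level $j$ is $e_j=\sum_\omega r_\omega(\mathbf x\cdot\mathbf e_\omega)$, where

$$\sin\phi\,r_\omega(\cos\phi)=-R_\omega'(\phi),\qquad R_\omega:=\sum_\xi c_{j,\omega,\xi}R_{j,\xi}.$$

Let $s_\omega^2:=M^{-2k-2}\sum_\xi|c_{j,\omega,\xi}|^2$. Since $\sum_\xi w^{-2}\le C$ and $\int w^{-2}\le C/n$, the Cauchy–Schwarz inequality and (9) give

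$$\|R_\omega\|_{L_2}^2\le Cn^{-2}s_\omega^2,\qquad \|R_\omega'\|_{L_2}^2\le Cs_\omega^2,\qquad \|R_\omega'(\cdot+y)-R_\omega'\|_{L_2}^2\le C(y/\delta)s_\omega^2,$$

for $0<y\le\delta$. In the last estimate we use $a=1$ within distance $y$ of a breakpoint and $a=2$ elsewhere. It follows that

$$\sum_{2^i\le m<2^{i+1}}|\hat r_\omega(m)|^2\le Cs_\omega^2\min\{4^{i-j},1,M2^{j-i}\}.$$

Next we use the almost orthogonality of different directions, as in [7, lemmas 2 and 3]. By (4) and the discrete Parseval identity,

$$m\|A_m(e_j,\cdot)\|_{L_2}^2=\frac1m\sum_{l\in I_m}\Big|\sum_\omega\hat r_\omega(m)e^{-il\omega}\Big|^2\le\Big(2+\frac nm\Big)\sum_\omega|\hat r_\omega(m)|^2 .$$

So the orthogonal component of $e_j$ with $2^i\le m<2^{i+1}$ has norm at most

$$CM^{-k-1}\min\{2^{i-j},1,M2^{j-i}\}^{1/2}\Big(\sum_z|c_{j,z}|^2\Big)^{1/2}.$$

Young's inequality gives $\|\sum_je_j\|\le CM^{-k-1}\log(2M)\|c\|_{\ell_2}$. We take $M=\lceil t^{1/(1+\varepsilon)}\rceil$. □

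**Theorem 3**
If $0<\beta<k+1$ and $1/p=\beta+1/2$, then $E_N^k(\Psi c)\le C(N+1)^{-\beta}\|c\|_{\ell_p}$ for all $N\ge0$.

*Proof*
Order the entries of $c$ by decreasing size, and let $c^{(i)}$ consist of those with rank in $[2^i,2^{i+1})$. Then $\|c^{(i)}\|_{\ell_2}\le C2^{-i\beta}\|c\|_{\ell_p}$. Choose $\beta'\in(\beta,k+1)$ and $\kappa\in(\beta/\beta',1)$, and fix an integer $I\ge0$. We discard the $c^{(i)}$ with $i>I$. To the others we apply lemma 2 with exponent $\beta'$ and $t=2^{\kappa(I-i)}$. This uses at most $C2^I$ nodes, and the total error is at most $C2^{-I\beta}\|c\|_{\ell_p}$. For bounded $N$ we use $\|\Psi c\|\le\|c\|_{\ell_p}$. □

## 4. Distributions supported on a finite set

In this section we bound a finitely supported distribution $u$ on $\mathbf T^2$ in terms of $Pu$ alone. We fix

$$s:=2k+5/2,\qquad r:=2k+4,\qquad 0<p\le1/(4r),\qquad B:=3/p.$$

Let $\mathcal Q_j$ be the set of squares $z+[0,h_j)^2$, $z\in\mathcal G_j$. We write $tQ$ for the open square concentric with $Q\in\mathcal Q_j$ and of side $th_j$. Let $\mathcal T(Q)$ be the set of smooth $\varphi$ supported in $3Q$ with $|\partial^\mu\varphi|\le h_j^{-|\mu|}$ for $|\mu|\le r$. For a distribution $v$, put

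$$a_Q(v):=h_j^{s-1}\sup_{\varphi\in\mathcal T(Q)}|v(\varphi)|.$$

We define $\widetilde{\mathcal T}(Q)$ and $\tilde a_Q(v)$ in the same way, with $r+3$ in place of $r$. Sequence norms are taken over the squares of all levels. We also put

$$a_Q^*(v):=\sum_{Q'\in\mathcal Q_j}\big(1+\operatorname{dist}(Q,Q')/h_j\big)^{-B}a_{Q'}(v).$$

Then $\|a^*\|_{\ell_p}\le C\|a\|_{\ell_p}$ and $\|a^*\|_{\ell_2}\le C\|a\|_{\ell_2}$. A partition of unity shows that

$$h_j^{s-1}|v(\zeta)|\le Ca_Q^*(v)\quad\text{if}\quad|\partial^\mu\zeta(y)|\le h_j^{-|\mu|}\big(1+\operatorname{dist}(y,Q)/h_j\big)^{-B},\ \ |\mu|\le r. \tag{10}$$

**Lemma 4**
For every distribution $v$, we have $\|a(v)\|_{\ell_2}\le C\|v\|_{H^{-s}}$ and $\|a(v)\|_{\ell_p}\le C\|\tilde a(v)\|_{\ell_p}$.

*Proof*
Write $v=\sum_{i\ge0}v_i$ with dyadic frequency blocks, and let $\varphi\in\mathcal T(Q)$, $Q\in\mathcal Q_j$. For $i\le j$ we use $|v_i(\varphi)|\le Ch_j\|v_i\|_{L_2(3Q)}$. For $i>j$ we write $v_i=\Delta^{r/2}w_i$ and use $|v_i(\varphi)|\le Ch_j^{1-r}\|w_i\|_{L_2(3Q)}$. Thus

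$$\Big(\sum_{Q\in\mathcal Q_j}a_Q(v)^2\Big)^{1/2}\le C\sum_i\min\{2^{(i-j)s},2^{(j-i)(r-s)}\}\,2^{-is}\|v_i\|_{L_2}.$$

The first claim follows from Young's inequality.

For the second, mollify $\varphi$ at the scales $h_{j+i}$, $i\ge0$, with a compactly supported kernel that reproduces polynomials of degree $r$. Taking differences, we obtain $\varphi=\sum_{i\ge0}\varphi_i$, where $\varphi_i$ is supported in $5Q$ and $|\partial^\mu\varphi_i|\le C2^{-ir}h_{j+i}^{-|\mu|}$ for $|\mu|\le r+3$. A partition of unity at level $j+i$ gives

$$a_Q(v)\le C\sum_{i\ge0}2^{-i(r-s+1)}\sum_{Q'\in\mathcal Q_{j+i},\ Q'\cap7Q\ne\emptyset}\tilde a_{Q'}(v).$$

We raise this to the power $p$ and sum over $Q$. □

**Theorem 5**
Let $u$ be a linear combination of derivatives of order $\le2k+1$ of point masses on a set $Z\subset\mathbf T^2$ with at most $N$ points. Then

$$\|a(u)\|_{\ell_p}\le CN^{1/p-1/2}\|Pu\|_{H^{-s}}. \tag{11}$$

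*Proof*
Call $Q$ *active* if $3Q$ meets $Z$, and in that case choose $z_Q\in Z\cap3Q$. For the other squares $a_Q(u)=0$. Each level has at most $9N$ active squares, and for these $a_Q(u)\le C(u)h_j^{1/2}$. Hence the left side of (11) is finite.

Choose nested sets $Z_0\subset Z_1\subset\cdots$, with $Z_i$ a maximal $h_i$-separated subset of $Z$. Every point of $Z$ is at distance $<h_i$ from $Z_i$. The *generation* of a point is the first $i$ for which it belongs to $Z_i$. We shall choose a large integer $L\ge3$ and a small $\varepsilon>0$ at the end of the proof. Until then, dependence on them is shown by subscripts.

*Step 1: squares near an isolated cluster.* Call an active square $Q\in\mathcal Q_j$ *quiet* if $j>L$ and no $y\in Z$ satisfies

$$h_{j+L}/2\le|y-z_Q|\le h_{j-L}. \tag{12}$$

Let $Q^+\in\mathcal Q_{j-L}$ and $Q^-\in\mathcal Q_{j+L}$ be the squares containing $z_Q$. Let $\kappa^\pm$ be smooth cut-off functions centered at $z_Q$, obtained by scaling a fixed one. We require that $\kappa^\pm$ equals $1$ up to half the side length of $Q^\pm$ and is supported within that side length.

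Let $\varphi\in\widetilde{\mathcal T}(Q)$, and let $T$ be its Taylor polynomial of degree $2k+1$ at $z_Q$. If $Q$ is quiet, then

$$\varphi=T\kappa^++(\varphi-T)\kappa^-$$

in a neighborhood of $Z$. The first term lies in $C2^{L(2k+1)}\mathcal T(Q^+)$ and the second in $C2^{-L(2k+2)}\mathcal T(Q^-)$. Since $s-1=2k+3/2$, we obtain

$$\tilde a_Q(u)\le C2^{-L/2}\big(a_{Q^+}(u)+a_{Q^-}(u)\big). \tag{13}$$

The map $Q\mapsto Q^-$ has multiplicity bounded independently of $L$. So does $Q\mapsto Q^+$, because two quiet squares $Q,Q'$ with the same $Q^+$ satisfy $|z_Q-z_{Q'}|<h_{j+L}/2$.

Let $\mathcal B$ be the set of active squares that are not quiet. We claim that $\#\mathcal B\le C_LN$. There are at most $C_L$ squares with $j\le L$. If $j>L$ and (12) holds, choose points of $Z_{j+L+3}$ within $h_{j+L+3}$ of $y$ and of $z_Q$. These two points are distinct and less than $h_{j-L-1}$ apart, so they are not both in $Z_{j-L-1}$. Thus some point with generation in $[j-L,j+L+3]$ lies within $3h_{j-L}$ of $z_Q$. A given point can serve in this way for at most $C_L$ squares, which proves the claim.

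*Step 2: the remaining squares.* For $Q\in\mathcal B\cap\mathcal Q_j$, let $i(Q)$ be the least $i\ge0$ such that

$$\#(Z_{j+i}\cap5Q)\le\varepsilon2^i.$$

For this $i$ there is a smooth function $\chi$ of $\phi$ alone, $0\le\chi\le1$, that equals $1$ near $Z\cap3Q$ and satisfies

$$\int\chi\,d\phi\le6\varepsilon h_j,\qquad |\chi^{(a)}|\le C_ah_{j+i}^{-a}.$$

Indeed, we can mollify the characteristic function of the $2h_{j+i}$-neighborhood of the second coordinates of $Z_{j+i}\cap5Q$.

Let $b(x_1,x_2):=\eta_0\big(2x_2/\sqrt{1+x_1^2}\big)$. All derivatives of $b$ are bounded, $b=1$ when $|x_2|\le|x_1|$, and $|x_2|\le2+2|x_1|$ on its support. Given $\varphi\in\widetilde{\mathcal T}(Q)$, let $\zeta$ be obtained from $\varphi\chi$ by the Fourier multiplier $b(h_jl,h_jm)$. Then $\varphi\chi-\zeta$ has its spectrum in $\mathcal V$. With $v:=Pu$ we therefore have

$$u(\varphi)=u(\varphi\chi)=v(\varphi\chi)+u(\zeta)-v(\zeta). \tag{14}$$

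To estimate $\zeta$, consider $F(x):=(\varphi\chi)(z_Q+h_jx)$ as a function on $\mathbf R^2$ supported in a fixed square. Since $\chi$ does not depend on the first variable, $\int|\partial_1^aF|\le C\varepsilon$ for $a\le r+3$. Hence

$$|\partial^\mu\widehat F(\xi)|\le C_\mu\varepsilon(1+|\xi_1|)^{-r-3}\qquad\text{for every }\mu.$$

It follows that $|\partial^\mu(b\widehat F)(\xi)|\le C_\mu\varepsilon(1+|\xi|)^{-r-3}$. By Fourier inversion and periodization, $\zeta/(C\varepsilon)$ satisfies the condition in (10). Also, $\varphi\chi\in C2^{ri(Q)}\mathcal T(Q)$. So (14) gives

$$\tilde a_Q(u)\le C2^{ri(Q)}a_Q^*(v)+C\varepsilon\,a_Q^*(u). \tag{15}$$

We next count the squares for which $i(Q)$ is large. Suppose that $i(Q)>i$ and $\varepsilon2^i\ge50$. Since $\#(Z_j\cap5Q)\le25$, the square $5Q$ contains at least $\varepsilon2^{i-1}$ points with generation in $(j,j+i]$. A given point is counted in this way by at most $25i$ squares. Hence there are at most $50iN/(\varepsilon2^i)$ such squares, and

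$$\sum_{Q\in\mathcal B}2^{i(Q)/2}\le C_{\varepsilon,L}N. \tag{16}$$

*Step 3: summation.* From lemma 4, (13) and (15),

$$\|a(u)\|_{\ell_p}^p\le C\sum_{Q\in\mathcal B}2^{rp\,i(Q)}a_Q^*(v)^p+C\big(\varepsilon^p+2^{-Lp/2}\big)\|a(u)\|_{\ell_p}^p.$$

We choose $\varepsilon$ and $L$ so that the last term can be absorbed on the left. Since $2rp/(2-p)\le1/2$, Hölder's inequality and (16) bound the remaining sum by $CN^{1-p/2}\|a^*(v)\|_{\ell_2}^p$. The first part of lemma 4 completes the proof. □

## 5. A Bernstein inequality

Theorem 5 will give a sparse expansion of a network in the $\psi_\lambda$, but its coefficients may be too large in $\ell_2$. The next lemma reduces them. For $\nu=(\nu_1,\nu_2)\in\{\pm1\}^2$, let $\Pi_\nu$ be the Fourier projection onto the half-plane $\nu_1l<\nu_2m$. For $Q\in\mathcal Q_j$ we write

$$[H]_Q:=n_j^{-1}\sup_Q|H|.$$

If $H$ is a trigonometric polynomial of degree $\le n_j$, it is reproduced by a kernel satisfying (5). This gives

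$$\sum_{Q\in\mathcal Q_j}[H]_Q^2\le C\|H\|_{L_2}^2. \tag{17}$$

**Lemma 6**
Let $0<p\le1$, $\Pi=\Pi_\nu$, and let $H$ be a trigonometric polynomial of degree $\le n_j$. There is a continuous function $\widetilde H$ such that $\Pi\widetilde H=\Pi H$ and

$$\sum_{Q\in\mathcal Q_j}\big([\widetilde H]_Q^p+[\widetilde H]_Q^2\big)\le C\sum_{Q\in\mathcal Q_j}[H]_Q^p+C\|\Pi H\|_{L_2}^2.$$

*Proof*
Put $v_Q:=\log^+[H]_Q$, so that $v_Q^2\le C[H]_Q^p$. Let $\mathcal F$ be the tensor product of two Fejér kernels of order $n_j/4$, normalized so that its minimum over $|y|\le h_j$ is $1$. Define

$$v:=\sum_Qv_Q\,\mathcal F(\cdot-y_Q),$$

with $y_Q$ the center of $Q$. Then $v\ge0$, $v\ge v_Q$ on $Q$, and $n_j^2\|v\|_{L_2}^2\le C\sum_Qv_Q^2$.

Let $V$ be the trigonometric polynomial obtained from $v$ by keeping the coefficients with $\nu_1l=\nu_2m$, doubling those with $\nu_1l>\nu_2m$, and deleting the rest. Then $\operatorname{Re}V=v$. By (17),

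$$\sum_Q\sup_Q|V|^2\le C\sum_Q[H]_Q^p. \tag{18}$$

Fix an integer $D\ge2/p$ and put

$$Y:=(1-e^{-V})^D,\qquad \widetilde H:=H-Y(H-\Pi H)=(1-Y)H+Y\,\Pi H.$$

Both $Y$ and $H-\Pi H$ have spectrum in the half-plane $\nu_1l\ge\nu_2m$, which is closed under addition. Hence $\Pi\widetilde H=\Pi H$.

Since $|1-Y|\le2^De^{-v}$, we have $[(1-Y)H]_Q\le C\min\{1,[H]_Q\}$. Since $|Y|\le\min\{2,|V|\}^D$, we have

$$[Y\Pi H]_Q^p+[Y\Pi H]_Q^2\le C\sup_Q|V|^2+C[\Pi H]_Q^2.$$

We sum these estimates using (17) and (18). □

**Theorem 7**
Let $0<p\le1/(8k+16)$. Every $g\in\Sigma_N^k$ can be written on $\mathcal D$ as $g=\Psi c$, with

$$\|c\|_{\ell_2}\le C\|g\|,\qquad \|c\|_{\ell_p}\le CN^{1/p-1/2}\|g\|. \tag{19}$$

*Proof*
We may assume that $\|g\|^2=N$. Write $g=\sum_i\rho_i(\mathbf x\cdot\mathbf e_{\theta_i})$ with $\rho_i=c_i\sigma_k(\cdot-b_i)$. Let $\delta_\omega(\theta):=\sum_le^{il(\theta-\omega)}$ be the point mass at $\omega$, and define

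$$F:=\sum_i\delta_{\theta_i}(\theta)\sin\phi\,\rho_i(\cos\phi),\qquad u:=S\prod_{a=1}^{k+1}(-\partial_\phi^2-a^2)F.$$

The function $\sin\phi\,\rho_i(\cos\phi)$ has at most two breakpoints. Between them it is a combination of $\sin\phi,\dots,\sin(k+1)\phi$. Therefore $u$ satisfies the assumptions of theorem 5 with at most $4N$ points.

By (4), $PSF=\sum_mmA_m(g,\theta)\sin m\phi$. Hence, for $(l,m)\in\mathcal V$,

$$\hat u(l,m)=\mathcal L(m)\,\widehat{Jg}(l,m),\qquad \mathcal L(m):=(|m|/2)^{1/2}\prod_{a=1}^{k+1}(m^2-a^2). \tag{20}$$

In particular $\|Pu\|_{H^{-s}}\le C\|g\|$, and theorem 5 gives

$$\sum_Qa_Q^*(u)^p\le CN. \tag{21}$$

We have $g=\sum_jJ^*(K_j*K_j*Jg)$, and we expand each term separately. For the levels with $2^j<4(k+1)$ we take $c_\lambda=\langle g,\psi_\lambda\rangle$. There are boundedly many such coefficients, and they satisfy (19).

Now let $2^j\ge4(k+1)$. Fix a smooth $\chi_0$ with $0\le\chi_0\le1$, $\chi_0(x)+\chi_0(-x)=1$, and $\chi_0(x)=0$ for $x\le-1/8$. Let $H_{j,\nu}$ be the trigonometric polynomial with coefficients

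$$\widehat K_j(l,m)\,\chi_0(2^{-j}\nu_1l)\,\mathcal L(m)^{-1}\,\hat u(l,m)\qquad\text{for }\nu_2m>0,$$

and with zero coefficients for $\nu_2m\le0$. By (20),

$$\sum_\nu PH_{j,\nu}=K_j*Jg,\qquad \|PH_{j,\nu}\|_{L_2}\le\|K_j*Jg\|_{L_2}.$$

Also, $H_{j,\nu}$ is the convolution of $u$ with $2^{-js}$ times a kernel satisfying (5). By (10), $[H_{j,\nu}]_Q\le Ca_Q^*(u)$ for $Q\in\mathcal Q_j$.

The spectrum of $H_{j,\nu}$ lies in the rectangle

$$2^{-j}(\nu_1l,\nu_2m)\in[-1/8,4]\times[1/2,2].$$

Choose a kernel $X_{j,\nu}$ as in (5) whose coefficients equal $1$ on this rectangle and vanish when $2^{-j}(\nu_1l,\nu_2m)\notin[-1/4,5]\times[1/3,3]$. On the larger rectangle, $P$ and $\Pi_\nu$ coincide. Let $\widetilde H_{j,\nu}$ be given by lemma 6. Then

$$P(X_{j,\nu}*\widetilde H_{j,\nu})=X_{j,\nu}*\Pi_\nu H_{j,\nu}=PH_{j,\nu}.$$

So $T_j:=\sum_\nu X_{j,\nu}*\widetilde H_{j,\nu}$ satisfies $PT_j=K_j*Jg$. We put $c_{j,z}:=n_j^{-1}T_j(z)$. By (7) and $J^*=J^*P$,

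$$\sum_zc_{j,z}\psi_{j,z}=J^*(K_j*K_j*Jg).$$

Finally, (5) and lemma 6 give

$$\sum_z\big(|c_{j,z}|^p+|c_{j,z}|^2\big)\le C\sum_{Q\in\mathcal Q_j}a_Q^*(u)^p+C\|K_j*Jg\|_{L_2}^2.$$

By (21), the sum of the right side over $j$ is at most $CN$. This proves (19). □

## 6. Approximation spaces on the disk

We recall that for $1/p=\beta+1/2$, $0<\alpha<\beta$ and $1/\tau=\alpha+1/2$, real interpolation gives

$$(\ell_2,\ell_p)_{\alpha/\beta,q}=\ell_{\tau,q}. \tag{22}$$

The space on the left may be computed by either the $K$-method or the $J$-method, also when $p<1$; see [2, sections 3.11 and 5.3].

**Theorem 8**
Let $k\ge0$, $0<\alpha<k+1$, $0<q\le\infty$ and $1/\tau=\alpha+1/2$. A function $f\in L_2(\mathcal D)$ belongs to $\mathcal A_q^\alpha(k,\mathcal D)$ if and only if $f=\Psi c$ for some $c\in\ell_{\tau,q}$, and

$$\|f\|_{\mathcal A_q^\alpha}\asymp\inf\{\|c\|_{\ell_{\tau,q}}:\Psi c=f\}.$$

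In particular, $\mathcal A_q^\alpha(k,\mathcal D)$ is the same space for all $k>\alpha-1$.

*Proof*
Choose $\beta\in(\alpha,k+1)$. For any splitting $c=c'+c''$, theorem 3 gives

$$E_N^k(\Psi c)\le\|c'\|_{\ell_2}+C(N+1)^{-\beta}\|c''\|_{\ell_p}.$$

By (22) and the $K$-method, $\|\Psi c\|_{\mathcal A_q^\alpha}\le C\|c\|_{\ell_{\tau,q}}$.

Conversely, let $f\in\mathcal A_q^\alpha$. Take $p$ as in theorem 7, so small that $\beta:=1/p-1/2>\alpha$. Choose $g_i\in\Sigma^k_{2^i-1}$ with

$$\|f-g_i\|\le E^k_{2^i-1}(f)+2^{-2i\alpha}\|f\|.$$

Then $g_0=0$. Theorem 7 gives $g_{i+1}-g_i=\Psi c^{(i)}$, where

$$\max\big\{\|c^{(i)}\|_{\ell_2},\,2^{-i\beta}\|c^{(i)}\|_{\ell_p}\big\}\le C\|g_{i+1}-g_i\|.$$

The series $c:=\sum_ic^{(i)}$ converges in $\ell_2$, and $\Psi c=f$. By (22) and the $J$-method, $\|c\|_{\ell_{\tau,q}}\le C\|f\|_{\mathcal A_q^\alpha}$. □

For $\alpha<1/2$ the infimum can be removed. Let $\mathcal Rf(\theta,\phi)$ be the integral of $f$ over the chord $\mathbf x\cdot\mathbf e_\theta=\cos\phi$, multiplied by the sign of $\sin\phi$. This is the Radon transform of $f$, regarded as a function on $\mathbf T^2$.

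**Corollary 9**
Let $k\ge0$, $0<\alpha<1/2$, $0<q\le\infty$, $1/\tau=\alpha+1/2$, and $f\in L_2(\mathcal D)$. Then $f\in\mathcal A_q^\alpha(k,\mathcal D)$ if and only if $(\langle f,\psi_\lambda\rangle)_\lambda\in\ell_{\tau,q}$. In particular,

$$f\in\mathcal A_\tau^\alpha(k,\mathcal D)\iff\mathcal Rf\in B_\tau^{2\alpha+1/2}(L_\tau(\mathbf T^2)). \tag{23}$$

*Proof*
In view of theorem 8 and (22), it is enough for the first claim that $c\mapsto(\langle\Psi c,\psi_\lambda\rangle)_\lambda$ be bounded on $\ell_p$ for $1<p\le2$. We have

$$\langle\Psi c,\psi_{j,z}\rangle=n_j^{-1}\sum_{|j'-j|\le1}(K_j*SPF_{j'})(z),\qquad F_j:=n_j^{-1}\sum_zc_{j,z}K_j(\cdot-z).$$

By (5), for every $F\in L_p(\mathbf T^2)$,

$$\|F_j\|_{L_p}\le Cn_j^{1-2/p}\|(c_{j,z})_z\|_{\ell_p},\qquad \|(K_j*F(z))_z\|_{\ell_p}\le Cn_j^{2/p}\|F\|_{L_p}.$$

Moreover $P=\Pi_{(1,1)}\Pi_{(-1,1)}+\Pi_{(1,-1)}\Pi_{(-1,-1)}$. Each factor is bounded on $L_p$ by the theorem of M. Riesz, after a unimodular change of variables. This proves the first claim.

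By the Marcinkiewicz–Zygmund inequality [21, chapter X],

$$\sum_\lambda|\langle f,\psi_\lambda\rangle|^\tau\asymp\sum_j2^{2j\alpha\tau}\|K_j*Jf\|_{L_\tau}^\tau .$$

On functions with spectrum in $\mathcal V$, the $K_j$ act as a Littlewood–Paley decomposition. So the right side is finite if and only if $Jf\in B^{2\alpha}_\tau(L_\tau)$. Fubini's theorem gives $\mathcal Rf=2\sum_mA_m(f,\theta)\sin m\phi$. Thus $Jf$ is obtained from $\mathcal Rf$ by the multiplier $(|m|/2)^{1/2}$, which is elliptic of order $1/2$ on $\mathcal V$. This gives (23). □

## 7. Networks on the orthant

From now on $d\ge2$ and $\mathcal K:=(0,\infty)^d$. Norms are taken with respect to Lebesgue measure, and constants may also depend on $d$. Let $\mathcal C_N^k$ be the set of functions on $\mathcal K$ of the form

$$\sum_{a=1}^NP_a(\mathbf x)\,\chi_{\{\mathbf w_a\cdot\mathbf x<1\}},\qquad \mathbf w_a\in\mathcal K,\quad \deg P_a\le k.$$

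We first show that these are the only limits of networks that we need to consider. Put $\mathcal K_R:=[1/R,R]^d$.

**Lemma 10**
For $F\in L_2(\mathcal K)$ and fixed $N,k$,

$$\lim_{R\to\infty}\operatorname{dist}(F,\Sigma_N^k)_{L_2(\mathcal K_R)}\ge\operatorname{dist}(F,\mathcal C_N^k)_{L_2(\mathcal K)}.$$

*Proof*
The limit exists by monotonicity. Take $R\to\infty$ along a sequence, and let $g_R\in\Sigma_N^k$ attain the distance on $\mathcal K_R$ to within $1/R$. We may assume that each direction in (1) converges and that each bias converges in $[-\infty,\infty]$. Let $H_1,\dots,H_n$, $n\le N$, be the distinct limit hyperplanes that meet $\mathcal K$. They divide $\mathcal K$ into open convex cells.

On any compact subset of a cell, $g_R$ is eventually a polynomial of degree $\le k$ with bounded norm. Passing to a subsequence, these polynomials converge on every cell. Call the limit function $g$. By Fatou's lemma, $\|F-g\|_{L_2(\mathcal K)}$ is at most the limit in the statement. In particular $g\in L_2(\mathcal K)$, so $g$ vanishes on each unbounded cell.

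Consider two cells that share a facet in $H_a$. The difference of the two polynomials of $g_R$ is $\sum\pm c_i(\mathbf x\cdot\mathbf e_i-b_i)^k$, summed over the nodes whose hyperplanes tend to $H_a$. This does not depend on the pair of cells. Hence the jump of $g$ across $H_a$ is a single polynomial $P_a$.

If $H_a\cap\mathcal K$ is unbounded, then one of its facets separates two unbounded cells, and so $P_a=0$. Otherwise $H_a=\{\mathbf w_a\cdot\mathbf x=1\}$ with $\mathbf w_a\in\mathcal K$. With the appropriate signs, $g-\sum P_a\chi_{\{\mathbf w_a\cdot\mathbf x<1\}}$ has no jumps and is therefore a polynomial. It vanishes for large $|\mathbf x|$, and so $g\in\mathcal C_N^k$. □

The next lemma is an inequality of Nikolskii type for exponential sums; compare [3]. We include a short proof.

**Lemma 11**
Let $W$ be a space of dimension at most $n$, spanned by functions $t^be^{i\lambda t}$ with real $\lambda$ and closed under differentiation. For $T\in W$ and $a>0$,

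$$|T(0)|^2\le\frac ea\int_a^\infty|T(t)|^2e^{-t/(na)}\,dt.$$

*Proof*
Put $\varepsilon:=1/(na)$, and give $W$ the inner product of $L_2((0,\infty),e^{-\varepsilon t}dt)$. Integration by parts gives

$$|T(0)|^2=\varepsilon\|T\|^2-2\operatorname{Re}\langle T',T\rangle.$$

Differentiation has purely imaginary eigenvalues on $W$, so this nonnegative form has trace $\varepsilon\dim W\le1/a$. Hence $|T(0)|^2\le\|T\|^2/a$.

Apply this to the translates of $T$, which also belong to $W$. With $I(t):=\int_t^\infty|T(y)|^2e^{-\varepsilon y}dy$, we find that $-I'\le I/a$. Therefore $|T(0)|^2\le I(0)/a\le eI(a)/a$. □

Diagonal scalings act on $\mathcal K$ and preserve $\mathcal C_N^k$, so it is natural to use the Mellin transform

$$\mathcal Mf(\xi):=\int_{\mathcal K}f(\mathbf x)\prod_{a=1}^dx_a^{-1/2+i\xi_a}\,d\mathbf x,\qquad \|\mathcal Mf\|_{L_2(\mathbf R^d)}=(2\pi)^{d/2}\|f\|_{L_2(\mathcal K)}.$$

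For the Radon transform on the orthant, see Henkin and Shananin [9]. For $\nu\ge2$, let $B_\nu:=(\nu,-\nu,0,\dots,0)+[-1,1]^d$.

**Lemma 12**
If $g\in\mathcal C_N^k$ and $\nu\ge2$, then

$$\|\mathcal Mg\|_{L_2(B_\nu)}\le C(N\nu)^{k+1}e^{-\pi\nu}\|g\|_{L_2(\mathcal K)}.$$

*Proof*
Put $z_a:=1/2+i\xi_a$. For a monomial $\mathbf x^\mu$, Dirichlet's integral gives

$$\mathcal M\big(\mathbf x^\mu\chi_{\{\mathbf w\cdot\mathbf x<1\}}\big)(\xi)=\frac{\prod_aw_a^{-z_a-\mu_a}\,\Gamma(z_a+\mu_a)}{\Gamma(1+|\mu|+\sum_az_a)}.$$

By the functional equation of $\Gamma$, it follows that $\mathcal Mg=\Phi U$, where

$$\Phi(\xi):=\frac{\prod_a\Gamma(z_a)}{\Gamma(k+1+\sum_az_a)},\qquad U(\xi)=\sum_{b=1}^Nq_b(\xi)e^{i\xi\cdot\mathbf y_b}.$$

Here the $\mathbf y_b$ are real vectors and the $q_b$ are polynomials of degree $\le k$. Stirling's formula gives

$$|\Phi(\xi)|\asymp\Big(1+\Big|\sum_a\xi_a\Big|\Big)^{-k-(d+1)/2}\exp\Big(-\frac\pi2\Big(\sum_a|\xi_a|-\Big|\sum_a\xi_a\Big|\Big)\Big).$$

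Thus $|\Phi|\le Ce^{-\pi\nu}$ on $B_\nu$, while $|\Phi(\xi)|\asymp(1+|\xi|)^{-k-(d+1)/2}$ for $\xi\in\mathcal K$.

Fix $\xi^0\in B_\nu$, and let $\mathbf e$ be a unit vector with all coordinates at least $1/(2\sqrt d)$. We apply lemma 11 to $T(t)=U(\xi^0+t\mathbf e)$, with $n=(k+1)N$ and $a=4\sqrt d\,\nu$. For $t\ge a$ the point $\xi=\xi^0+t\mathbf e$ lies in $\mathcal K$, and $1+|\xi|\le Ct$. Integrating over all such $\mathbf e$ and using polar coordinates about $\xi^0$, we obtain

$$|U(\xi^0)|^2\le C\sup_{t\ge a}\big(t^{1-d}\,t^{2k+d+1}e^{-t/(na)}\big)\int_{\mathcal K}|\Phi U|^2\,d\xi\le C(N\nu)^{2k+2}\|g\|^2_{L_2(\mathcal K)}.$$

The lemma follows. □

## 8. Domains with corners

We first construct functions whose Mellin transform is large on $B_\nu$. For an integer $\nu\ge2$, put $w_m:=e^{\pi m/\nu}$ and

$$u_\nu(t):=4^{-\nu^2}\sum_{m=0}^{2\nu^2}(-1)^m\binom{2\nu^2}{m}w_m^{1/2}e^{-w_mt},\qquad F_\nu(\mathbf x):=e^{\pi\nu}u_\nu(x_1)u_\nu(x_2)\prod_{a=3}^de^{-x_a}.$$

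Thus $F_\nu$ is a combination of at most $9\nu^4$ functions $(\prod_aw'_a)^{1/2}e^{-\mathbf w'\cdot\mathbf x}$, with all $w'_a\ge1$. The absolute values of the coefficients add up to $e^{\pi\nu}$.

**Lemma 13**
We have $\|F_\nu\|_{L_2(\mathcal K)}\le C$. Moreover:

(i) There are constants $c_0=c_0(d)>0$ and $c_1=c_1(k,d)>0$ such that

$$\operatorname{dist}(F_\nu,\mathcal C_N^k)_{L_2(\mathcal K)}\ge2c_0\qquad\text{for }N\le N_{k,\nu}:=\big\lfloor c_1\nu^{-1}e^{\pi\nu/(k+1)}\big\rfloor .$$

(ii) For each integer $M\ge1$, $F_\nu$ is within $Ce^{\pi\nu}M^{-k-1}$ in $L_2(\mathcal K)$ of a sum of at most $9\nu^4$ ridge functions, each with $M$ polynomial pieces of degree $\le k$.

*Proof*
The univariate Mellin transform of $u_\nu$ has modulus

$$|\sin(\pi\xi/2\nu)|^{2\nu^2}\,|\Gamma(1/2+i\xi)|\asymp|\sin(\pi\xi/2\nu)|^{2\nu^2}e^{-\pi|\xi|/2}.$$

For $|\xi|=\nu-y$, $0\le y\le\nu$, the first factor is at most $e^{-\pi^2y^2/4}$. For $\big||\xi|-\nu\big|\le1$ it is bounded below by an absolute constant. Hence $\|F_\nu\|_{L_2(\mathcal K)}\le C$ and $\|\mathcal MF_\nu\|_{L_2(B_\nu)}\ge c$, with $C$ and $c>0$ depending only on $d$.

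In (i) it is enough to consider $g$ with $\|g\|_{L_2(\mathcal K)}\le2\|F_\nu\|_{L_2(\mathcal K)}$. For such $g$, lemma 12 gives $\|\mathcal Mg\|_{L_2(B_\nu)}\le c/2$ if $c_1$ is small enough. This proves (i).

For (ii), take the knots $t_i:=-(2k+2)\log(1-i/M)$, $0\le i<M$. Replace $e^{-t}$ by its Taylor polynomial of degree $k$ on each $[t_i,t_{i+1})$, and by $0$ beyond $t_{M-1}$. Since $t_{i+1}-t_i\le Ce^{t_i/(2k+2)}/M\le C$, the error is at most $CM^{-k-1}e^{-t/2}$. We make this replacement, with $t=\mathbf w'\cdot\mathbf x$, in every term of $F_\nu$. □

We say that a bounded domain $\Omega\subset\mathbf R^d$ has an *affine corner* if, for every $R>1$, there is an invertible affine map $A$ such that

$$\mathcal K_R\subset A\Omega\subset\mathcal K. \tag{24}$$

This holds if $\Omega$ is convex and its tangent cone at some boundary point is an affine image of $\mathcal K$, because the dilates of $\Omega$ about that point increase to the cone. Examples are cubes, simplices, and all bounded convex planar domains whose boundary is not $C^1$.

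**Theorem 14**
Let $d\ge2$, let $\Omega\subset\mathbf R^d$ be a bounded domain with an affine corner, and let $0<\gamma<1$. There is a function $f\in L_2(\Omega)$, real analytic in $\Omega$, such that for every $k\ge0$ and $N\ge2$,

$$c\,(N\log N)^{-\gamma(k+1)}\le E_N^k(f)\le C\big(N/\log^5N\big)^{-\gamma(k+1)}, \tag{25}$$

with $c,C>0$ independent of $N$. The distance in $L_2(\Omega)$ from $f$ to networks with $N$ logistic nodes and unrestricted weights is at most $C\exp(-cN^{1/5})$.

*Proof*
By lemmas 10 and 13, for each $\nu\ge2$ there is $R_\nu>1$ such that

$$\operatorname{dist}(F_\nu,\Sigma^k_{N_{k,\nu}})_{L_2(\mathcal K_{R_\nu})}\ge c_0,\qquad k=0,\dots,\nu. \tag{26}$$

We shall choose affine maps $A_\nu$ satisfying (24) with $R\ge R_\nu$, and put

$$f_\nu:=|\det A_\nu|^{1/2}F_\nu\circ A_\nu,\qquad \Omega_\nu:=A_\nu^{-1}\mathcal K_{R_\nu}.$$

Then $\Omega_\nu$ is a compact subset of $\Omega$, and $\|f_\nu\|_{L_2(\Omega)}\le C$.

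By taking $R$ large in (24), we can make $|\det A_\nu|$ as large as we wish, and so make the measure of $\Omega_\nu$ as small as we wish. Each coordinate $\ell_a$ of $A_\nu$ is positive on $\Omega$, so $\ell_a(\mathbf x)\ge|\nabla\ell_a|\operatorname{dist}(\mathbf x,\partial\Omega)$ for $\mathbf x\in\Omega$. Hadamard's inequality then gives, for $\mathbf y\in\mathbf R^d$,

$$|f_\nu(\mathbf x+i\mathbf y)|\le C_\nu|\det A_\nu|^{1/2}\exp\big(-|\det A_\nu|^{1/d}\operatorname{dist}(\mathbf x,\partial\Omega)\big).$$

We can therefore choose the $A_\nu$ one after another so that $|f_\nu(\mathbf x+i\mathbf y)|\le1$ whenever $\mathbf x\in\Omega$ and $\operatorname{dist}(\mathbf x,\partial\Omega)\ge1/\nu$, and so that

$$\|f_\mu\|_{L_2(\Omega_\nu)}+\|f_\nu\|_{L_2(\Omega_\mu)}\le c_0e^{-2\pi\nu},\qquad 2\le\mu<\nu. \tag{27}$$

We define

$$f:=\sum_{\nu\ge2}e^{-\gamma\pi\nu}f_\nu .$$

This series converges in $L_2(\Omega)$, and locally uniformly on $\Omega+i\mathbf R^d$. Hence $f$ is real analytic in $\Omega$.

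By (27), the terms other than the $\nu$th have total norm at most $\frac12c_0e^{-\gamma\pi\nu}$ on $\Omega_\nu$. The set $\Sigma_N^k$ is affine invariant, so (26) gives

$$E_N^k(f)\ge\tfrac12c_0e^{-\gamma\pi\nu},\qquad N\le N_{k,\nu},\quad\nu\ge\max\{k,2\}.$$

The least such $\nu$ satisfies $e^{\pi\nu/(k+1)}\le CN\log N$. This proves the lower bound in (25).

For the upper bound, discard the terms with $\nu>\mu$, and apply lemma 13(ii) to the others with $M=\lceil e^{\pi\mu/(k+1)}\rceil$. This uses at most $C\mu^5e^{\pi\mu/(k+1)}$ nodes. The error is at most

$$C\sum_{\nu\le\mu}e^{(1-\gamma)\pi\nu}e^{-\pi\mu}+C\sum_{\nu>\mu}e^{-\gamma\pi\nu}\le Ce^{-\gamma\pi\mu}.$$

We take the largest $\mu$ that $N$ permits.

Finally, let $\sigma(t):=(1+e^{-t})^{-1}$. As $b\to\infty$, $e^b\sigma(-t-b)\to e^{-t}$ uniformly for $t\ge0$. So the sum of the terms with $\nu\le\mu$ is a uniform limit of networks with at most $9\mu^5$ logistic nodes. The remaining terms have norm at most $Ce^{-\gamma\pi\mu}$. □

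**Corollary 15**
Let $d\ge2$, and let $\Omega\subset\mathbf R^d$ be a bounded domain with an affine corner. For $k\ge0$, $0<\alpha<k+2$ and $0<q\le\infty$, the space $\mathcal A_q^\alpha(k,\Omega)$ is a proper subspace of $\mathcal A_q^\alpha(k+1,\Omega)$.

*Proof*
The inclusion holds because $\Sigma_N^k$ lies in the closure of $\Sigma^{k+1}_{2N}$. To see that it is proper, apply theorem 14 with $\gamma<1$ chosen so that $\gamma(k+1)<\alpha<\gamma(k+2)$. □

## 9. Examples and further remarks

Corollary 9 applies to functions whose only singularity is on the boundary. Let

$$f(\mathbf x)=(1-|\mathbf x|^2)^{-a},\qquad 1/4<a<1/2.$$

Then $\mathcal Rf$ is a constant multiple of $\operatorname{sgn}(\sin\phi)|\sin\phi|^{1-2a}$. This function belongs to $B_\tau^t(L_\tau(\mathbf T^2))$ exactly when $t<1-2a+1/\tau$. By (23), for every $k$ the supremum of the $\alpha$ with $E_N^k(f)=O(N^{-\alpha})$ is $1-2a$. By (4), the polynomial spaces of dimension $N$ give only the order $N^{-(1-2a)/2}$.

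The proof of theorem 3 is constructive. For $\alpha<1/2$, it can be applied to the coefficients $\langle f,\psi_\lambda\rangle$: one keeps the largest of them and replaces the corresponding profiles by piecewise polynomials. By corollary 9, this procedure reaches the rate $N^{-\alpha}$ for every $f\in L_2(\mathcal D)$ for which any networks (1) reach it. The directions it uses come from dyadic equally spaced sets, as in the linear spaces of [7].

The functions in theorem 14 are analytic inside $\Omega$, so (25) is caused entirely by the boundary. We make no claim that they are bounded. On the disk, no function can satisfy (3). Indeed, if $\alpha<1$ and the rate $N^{-\alpha}$ is reached for some $k$, then theorem 8 shows that it is reached for $k=0$.

By affine invariance, theorem 8 carries over to ellipses. We leave open whether the approximation spaces are independent of $k$ for other smooth planar convex domains with positive curvature, and for the ball in $\mathbf R^d$, $d\ge3$. The proof of theorem 7 uses that the cone $\mathcal V$ is bounded by finitely many lines, and it does not extend to the round cone that arises for the ball.
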